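# OPTIMAL MIXING OF MARKOV DECISION RULES HAS RATIONAL DENSITIES FOR ALMOST ALL PRICES

Claude

*Autonomous unpublished manuscript*

We consider finite-state Markov decision processes (MDP) under the long-run average reward criterion, controlled by a sequence of decision rules that is taken from a finite set $\mathcal D$ and fixed in advance. In a two-state example of van der Laan, the best known sequence applies one rule with density $5/9$. We ask whether such rationality is typical, and we show that it is. Attach a price to the use of each of $q$ rules. For all price vectors outside a closed set of Hausdorff dimension at most $q-1$, there is a rational density vector, locally constant in the prices, such that every policy loses at least a fixed multiple of its deviation from these densities. The transition matrices and the initial distribution are arbitrary: no ergodicity, ordering, or threshold condition is needed. The main step holds for all rewards. It states that policies that repeat a cycle of length at most $\ell$, after a finite initial phase of unrestricted length, come within $O(\ell^{-K})$ of the optimal value for every $K$. Examples show that the exceptional prices and the initial phase cannot be dispensed with.

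## 1. INTRODUCTION

A Markov decision process (MDP) is often run with a few simple decision rules that are alternated according to a schedule fixed in advance. Van der Laan [22] calls this a $\mathcal D$ restricted MDP, where $\mathcal D$ is the finite set of available rules, and he calls the schedules $\mathcal D$ mixing policies. The model is also known as a blind or unobservable MDP. Throughout this article the state space is finite and the criterion is the long-run average reward. The most basic feature of a schedule is the density, or long-run frequency, with which it applies each rule. Our question about these densities comes from the following example in [22].

*Example 1:* A machine is good or bad, and its state is not observed. Rule $d^1$ (work) earns 1 if the machine is good and spoils a good machine with probability $0.2$. Rule $d^2$ (repair) earns nothing and cures a bad machine with probability $0.3$.

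The Bernoulli policy that works with probability $\theta$ at each epoch has performance $(3\theta-3\theta^2)/(3-\theta)$, which is maximal at $\theta=3-\sqrt6$. If an extra amount $c\in[-1,3/2]$ is received for each use of $d^1$, the best rate becomes $3-\sqrt{18/(3+c)}$. It responds smoothly to $c$.

Deterministic schedules appear to behave differently. In the computations of [22], the best regular (that is, evenly spread) sequence has density exactly $5/9$. Allowing periods up to 200 and beyond brings no improvement, and the plotted performance has a corner at $5/9$.

Is the rational value a peculiarity of two states and of regular sequences, or are optimal densities typically rational in every $\mathcal D$ restricted MDP? There is little reason to expect a general answer. The system need not forget its past, an optimal policy need not exist, and no algorithm can even approximate the optimal value [16].

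Nevertheless, the answer is affirmative. Fix any finite $\mathcal D$ restricted MDP and any initial distribution, and add a price $c_i$ to the reward whenever rule $d^i$ is used, $i=1,\ldots,q$. Theorem 14 states that, outside a closed set of price vectors of Hausdorff dimension at most $q-1$, the optimal value is locally an affine function of the prices with a rational gradient $\theta$. Every optimal policy then uses the priced rules with densities $\theta$, and an $\varepsilon$-optimal policy deviates from them by $O(\varepsilon)$. For a single price, the exceptional set has dimension zero. The transition probabilities need not be rational.

For the same prices, a weak form of regularity survives for any number of states and rules.

DEFINITION 2: *A rule occurs $C$-regularly with density $\theta$ in an infinite sequence if, for every $n$, its number of occurrences among any $n$ consecutive terms differs from $n\theta$ by less than $C$.*

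With two rules and $C=1$, these are the regular sequences of [1,12,22]. For nonexceptional prices, we obtain a single sequence in which all priced rules occur $C$-regularly for some $C$, and which is $\varepsilon$-optimal after a suitable initial phase, for every $\varepsilon>0$. Under the ergodicity conditions of [22], this sequence is itself optimal.

Optimality of regular sequences has been derived from multimodularity [1,12], from threshold conditions for two states [22], and for certain scalar filtering problems [10]. Locking at rational values, or a complete devil's staircase, is known for lattice gases with convex or almost convex repulsion [2,3,15], for Bousch's trigonometric family [5], for special pairs of matrices [18], and for twist maps with uniformly hyperbolic minimizers [21]. These results rest on an ordered structure of the optimal sequences, which is not available here. In another direction, Hunt and Ott [14] conjectured that optimal orbits of chaotic systems are typically periodic, and versions of this are proved in [9,11,13]. Those theorems require an expanding or symbolic system and perturb the reward in an infinite-dimensional function space. Here the model is fixed, need not forget its past, and may have just one free parameter.

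Our main step concerns an issue raised in [22, Sect. 5], namely how much is lost by bounding the period. Chatterjee, Saona, and Ziliotto [8], building on [20,23], proved that eventually periodic policies approach the optimal value of every finite blind MDP. Theorem 12 adds a rate: with period at most $\ell$ and an unrestricted initial phase, the loss is $O(\ell^{-K})$ for every $K$.

If all long products of transition matrices are contractions, as in [7] and [22, Thm. 18], this rate follows by standard arguments from a theorem of Bressaud and Quas [6]. Morris [17] used their theorem to obtain the same rate for the joint spectral radius. We use it too. The new difficulty is that, without contraction, the average reward optimality inequality may have no bounded solution. We show that it always has a bounded Lipschitz solution on a suitable subsystem that attains the optimal value.

Section 2 fixes the notation, and Section 3 constructs this subsystem. Section 4 proves the rate of approximation. Section 5 contains the main theorem, some consequences, and examples that show its limits.

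## 2. MIXING POLICIES AND PRICES

### 2.1. Performance and Excess Reward

Let $S$ be the finite state space and $\mathcal D=\{d^1,\ldots,d^m\}$. Rule $d$ has transition matrix $P_d$ and reward vector $r(d)\in\mathbb R^S$. Distributions on $S$ are row vectors, and $\|\cdot\|$ is the $l_1$-norm. We fix an initial distribution $x^0$.

A *word* $w=w_1\cdots w_n$ is a finite, possibly empty, sequence of rules, and $|w|=n$ is its length. A *factor* of a word or sequence is a run of consecutive terms. Put

$$P_w=P_{w_1}\cdots P_{w_n},\qquad T(x,w)=\sum_{t=1}^{n}\big(xP_{w_1\cdots w_{t-1}}\big)\cdot r(w_t).$$

A *mixing policy* is an infinite sequence $\pi=(d_1,d_2,\ldots)$ of rules. It may be random, provided that it is drawn in advance, independently of the system. Its performance is

$$g^\pi=\liminf_{N\to\infty}\frac1N\,\mathbb E\,T(x^0,d_1\cdots d_N).\tag{1}$$

The optimal value is $g^*=\sup_\pi g^\pi$. A policy $uvvv\cdots$ is *eventually periodic*, with initial phase $u$ and period $|v|$. Let $g_\ell$ be the supremum of the performances of such policies with $1\le|v|\le\ell$ and $u$ arbitrary.

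Let $X$ be the closure of the set of all distributions $x^0P_w$. It is compact, and each $P_d$ maps it into itself. The numbers $T_N=\max\{T(x,w):x\in X,\ |w|=N\}$ are therefore subadditive, so that

$$\beta:=\lim_{N\to\infty}T_N/N=\inf_{N\ge1}T_N/N\tag{2}$$

exists. Clearly $g_\ell\le g^*\le\beta$. The proof of Theorem 12 will show that $g^*=\beta$.

Define the *excess* $R(x,w)=T(x,w)-|w|\beta$, and choose $B>0$ with $|r(d)_s-\beta|\le B$ for all $d$ and $s$. Then

$$R(x,uv)=R(x,u)+R(xP_u,v),\qquad |R(x,w)|\le B|w|,\tag{3}$$

$$|R(x,w)-R(y,w)|\le B\sum_{t=0}^{|w|-1}\|(x-y)P_{w_1\cdots w_t}\|\le B|w|\,\|x-y\|,\tag{4}$$

and, by (2),

$$0\le\max\{R(x,w):x\in X,\ |w|=N\}=o(N).\tag{5}$$

### 2.2. Prices and Locking

Fix $q\in\{1,\ldots,m\}$. For a price vector $c\in\mathbb R^q$, add $c_i$ to every component of $r(d^i)$, $i=1,\ldots,q$. A negative price is thus a cost of using the rule. We write $g^\pi(c)$, $g^*(c)$, $g_\ell(c)$, and $T_c$ for the resulting quantities.

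For a nonempty word $w$, let $\theta(w)\in\mathbb Q^q$ be the vector of the proportions of $d^1,\ldots,d^q$ in $w$. Then $T_c(x,w)=T(x,w)+|w|\,c\cdot\theta(w)$.

DEFINITION 3: *The price vector $c$ is locked at $\theta$ if $\theta\in\mathbb Q^q$ and*

$$g^*(c')=g^*(c)+(c'-c)\cdot\theta\tag{6}$$

*for all $c'$ in a neighborhood of $c$. It is exceptional if it is not locked at any $\theta$.*

The exceptional set is closed. Since $g^*$ is nondecreasing and 1-Lipschitz in each price, (6) implies $\theta\in[0,1]^q$.

## 3. AN OPTIMALITY INEQUALITY WITHOUT ERGODICITY

In this section and the next, the prices are fixed and included in the rewards. One would like to have a bounded function $V$ on $X$ with $V(x)\ge R(x,d)+V(xP_d)$ for all $x$ and $d$. This would force the excess to be bounded from above, which can fail.

*Example 4:* A machine is rested, tired, or broken, and it starts rested. The broken state is absorbing and yields no reward. In the other states, $d^1$ earns 1 and $d^2$ earns 2. Rule $d^1$ makes a tired machine rested with probability $1/2$ and otherwise changes nothing. Rule $d^2$ makes a rested machine tired and breaks a tired one.

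Repeating a cycle that contains $d^2$ breaks the machine almost surely, so $\beta=1$ by Theorem 12 below. However, if $d^2$ is used once in every $\lceil3\log_2N\rceil$ epochs, the probability of a breakdown within $N$ epochs is at most $2N^{-2}$. This yields an excess of order $N/\log N$.

We will therefore restrict both the distributions and the words. The restriction is chosen so that every remaining long word either forgets its starting distribution or has a large negative excess.

### 3.1. Merging Blocks

For $E\subseteq S$, let $Ew$ be the set of states $s'$ such that $P_w(s,s')>0$ for some $s\in E$. Let $\kappa(w)$ be the largest number of states $s$ whose sets $\{s\}w$ are pairwise disjoint. We have

$$\kappa(uv)\le\min\{\kappa(u),\kappa(v)\}.\tag{7}$$

Indeed, if the sets $\{s_i\}uv$ are pairwise disjoint, then so are the sets $\{s_i\}u$, and so are the sets $\{s_i'\}v$ for any choice of $s_i'\in\{s_i\}u$.

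Put

$$\sigma_j(N)=\max\{R(x,w):x\in X,\ |w|=N,\ \kappa(w)\ge j\},$$

where $\max\emptyset=-\infty$. Let $k$ be the largest $j$ such that $\sigma_j(N)\ge0$ for all $N\ge1$. By (5), it exists, and $1\le k\le|S|$. By maximality, there are $L\ge1$ and $\eta>0$ such that

$$R(x,w)\le-\eta\qquad\text{if }x\in X,\ |w|=L,\ \kappa(w)>k.\tag{8}$$

A word $w$ of length $L$ is called a *block*, and it is *merging* if $\kappa(w)\le k$. Cut an arbitrary word $w$, from the left, into $\lfloor|w|/L\rfloor$ blocks and a remainder. Let $G(w)$ be the number of these blocks that are merging. Applying (8) to the other blocks, and (3) to the merging blocks and the remainder, gives

$$R(x,w)\le(BL+\eta)\big(G(w)+1\big)-\eta|w|/L\qquad\text{for }x\in X.\tag{9}$$

A *frame* is a $k$-tuple $J=(J^1,\ldots,J^k)$ of pairwise disjoint nonempty subsets of $S$. We write $\bigcup J$ for their union and put $Jw=(J^1w,\ldots,J^kw)$, which need not be a frame. Following disjoint sets of states in this way goes back to Blackwell [4], and frames are close to the super-supports of [8]. What matters here is the extremal choice of $k$.

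Let $p\in(0,1)$ be a lower bound for the positive entries of all matrices $P_w$ with $|w|=L$.

LEMMA 5: *Let $w$ be a merging block, and suppose that $J$ and $Jw$ are frames.*

1. *Every row of $P_w$ gives mass at least $p$ to $\bigcup Jw$.*
2. *If the distributions $x,y$ are concentrated on $\bigcup J$ and $x(J^i)=y(J^i)$ for all $i$, then $\|(x-y)P_w\|\le(1-p)\|x-y\|$.*

PROOF: Choose $s_i\in J^i$ for each $i$. If $\{s\}w$ were disjoint from $\bigcup Jw$, the states $s,s_1,\ldots,s_k$ would show that $\kappa(w)>k$. This proves part 1.

Similarly, let $s,s'\in J^i$. If $\{s\}w$ and $\{s'\}w$ were disjoint, then $s$, $s'$, and the $s_j$ with $j\ne i$ would show that $\kappa(w)>k$. Hence any two rows of $P_w$ indexed by $J^i$ are at distance at most $2(1-p)$.

A vector $z$ with sum zero and support in $J^i$ is a nonnegative combination, of total weight $\|z\|/2$, of differences of two unit vectors supported in $J^i$. Thus $\|zP_w\|\le(1-p)\|z\|$. Apply this to the restriction of $x-y$ to each $J^i$ and sum over $i$. ■

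### 3.2. A Path with Nonnegative Excess

Given a set $\mathcal J$ of frames and $J\in\mathcal J$, call a word $w$ *admissible at $J$* if $Ju\in\mathcal J$ for every prefix $u$ of $w$, including $w$ itself.

LEMMA 6: *There exist a set $\mathcal J$ of frames, a frame $J_1\in\mathcal J$, a distribution $x_1\in X$, and a sequence of rules $(a_1,a_2,\ldots)$ with the following properties.*

1. *For every $N$, the word $a_1\cdots a_N$ is admissible at $J_1$ and $R(x_1,a_1\cdots a_N)\ge0$.*
2. *The distribution $x_1$ is concentrated on $\bigcup J_1$.*
3. *For all $J,J'\in\mathcal J$, some word $v$ that is admissible at $J$ satisfies $Jv=J'$.*

PROOF: We start with a variant of a lemma of Peres [19]. We claim that for every $n$, there are $y\in X$ and a word $w$ with $|w|=n$ and $\kappa(w)\ge k$ such that $R(y,u)\ge0$ for all prefixes $u$ of $w$.

Suppose that this fails for some $n$. By compactness, there is an $\varepsilon>0$ such that for every $y\in X$, every word $w$ with $|w|=n$ and $\kappa(w)\ge k$ has a prefix $u$ with $R(y,u)\le-\varepsilon$. By (7), we can split off such prefixes repeatedly from any word with $\kappa\ge k$, until fewer than $n$ letters remain. Hence $\sigma_k(N)\le-\varepsilon(N/n-1)+Bn$. This is negative for large $N$, contrary to the choice of $k$, and the claim follows.

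Let $n\to\infty$ along a subsequence on which $y$ converges, each letter of $w$ is eventually constant, and the same states $s_1,\ldots,s_k$ show that $\kappa(w)\ge k$. We obtain $y_1\in X$ and a sequence $(b_1,b_2,\ldots)$ such that, for all $N\ge0$,

$$R_N:=R(y_1,b_1\cdots b_N)\ge0\quad\text{and}\quad I_{N+1}:=(\{s_1\},\ldots,\{s_k\})\,b_1\cdots b_N\ \text{ is a frame}.$$

Put $y_{t+1}=y_tP_{b_t}$. By (9), $G(b_1\cdots b_N)\to\infty$. The mass of $y_t$ outside $\bigcup I_t$ is nonincreasing in $t$, and by Lemma 5, each merging block multiplies it by at most $1-p$. Therefore this mass tends to zero.

Let $\mathcal J$ be the set of frames that occur infinitely often among the $I_t$. Then $I_t\in\mathcal J$ for all large $t$, so factors of $(b_t)$ provide the words required in property 3.

Finally, choose $N_j\ge j$ with $R_{N_j}\le\inf_{N\ge j}R_N+1/j$. Then $R_{N_j+N}-R_{N_j}\ge-1/j$ for all $N\ge0$. Let $(x_1,J_1,(a_t)_{t\ge1})$ be a limit point, as $j\to\infty$, of

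$$\big(y_{N_j+1},\ I_{N_j+1},\ (b_{N_j+t})_{t\ge1}\big).$$

It has properties 1 and 2. ■

Fix these objects, and put $x_{t+1}=x_tP_{a_t}$ and $J_{t+1}=J_ta_t$. For $J\in\mathcal J$, define

$$Y_J=\{x\in X:\ x(J^i)=x_1(J_1^i)\text{ for }i=1,\ldots,k\}.$$

The prescribed masses sum to 1. If $w$ is admissible at $J$, then $P_w$ carries the mass of each $J^i$ into $J^iw$, and these sets are disjoint. Hence $P_w$ maps $Y_J$ into $Y_{Jw}$. In particular, $x_t\in Y_{J_t}$ for all $t$, and every $Y_J$ is nonempty by property 3.

### 3.3. Bounding the Excess

LEMMA 7: *There are $A,\gamma>0$ and $\lambda\in(0,1)$ such that, for all $J\in\mathcal J$, all $x,y\in Y_J$, and all $w$ admissible at $J$,*

$$\|(x-y)P_w\|\le A\,e^{-\gamma R(x,w)}\,\lambda^{|w|}\,\|x-y\|.\tag{10}$$

PROOF: Stochastic matrices do not increase the norm, so Lemma 5 bounds the left-hand side by $(1-p)^{G(w)}\|x-y\|$. By (9),

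$$G(w)\ge\frac{R(x,w)+\eta|w|/L}{BL+\eta}-1.$$

Take $A=1/(1-p)$, $\gamma=(\log A)/(BL+\eta)$, and $\lambda=e^{-\gamma\eta/L}$. ■

LEMMA 8: *There is a constant $M$ such that $R(x,w)\le M$ for all $J\in\mathcal J$, all $x\in Y_J$, and all $w$ admissible at $J$.*

PROOF: Write $w=uw'$, where the prefix $u$ minimizes $R(x,u)$. Since $R(x,u)\le0$, replacing $(J,x,w)$ by $(Ju,xP_u,w')$ does not decrease the excess. Thus we may assume that every prefix of $w$ has nonnegative excess from $x$, and also that $w$ is nonempty. By (4) and (10),

$$R(y,w)\ge R(x,w)-\frac{2AB}{1-\lambda}\qquad\text{for all }y\in Y_J.$$

Let $v$ be a shortest word that is admissible at $Jw$ and satisfies $Jwv=J$. Then $|v|\le|\mathcal J|$. With $M=2AB/(1-\lambda)+B|\mathcal J|$, we get $R(y,wv)\ge R(x,w)-M$ for all $y\in Y_J$. Since $P_{wv}$ maps $Y_J$ into itself,

$$R\big(x,(wv)^j\big)\ge j\,\big(R(x,w)-M\big)\qquad\text{for }j=1,2,\ldots.$$

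By (5), the left-hand side is at most $o(j)$. Hence $R(x,w)\le M$. ■

*Remark 9:* Once $\mathcal J$ and the sets $Y_J$ are given, these two proofs use the rewards only through (3)–(5) and (8). Let $R'$ be the excess for other reward vectors, defined with their own constant (2). If $R'$ satisfies (8) with the same $k$ and $L$ and some $\eta'>0$, then Lemma 8 holds for $R'$, with the same $\mathcal J$ and $Y_J$ and some constant $M'$.

THEOREM 10: *There are functions $V_J:Y_J\to[0,M]$, $J\in\mathcal J$, with a common Lipschitz constant $\Lambda$, such that*

$$V_J(x)\ge R(x,d)+V_{Jd}(xP_d)\qquad\text{whenever }x\in Y_J\text{ and }Jd\in\mathcal J.\tag{11}$$

*Along the path of Lemma 6, the slack*

$$\zeta_t=V_{J_t}(x_t)-R(x_t,a_t)-V_{J_{t+1}}(x_{t+1})$$

*tends to zero, and*

$$|R(x_t,a_t\cdots a_{t+n-1})|\le M\qquad\text{for all }t,n\ge1.\tag{12}$$

PROOF: Let $V_J(x)$ be the supremum of $R(x,w)$ over all $w$ admissible at $J$. The empty word and Lemma 8 give $0\le V_J\le M$, and (11) follows from (3).

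The supremum may be restricted to words with $R(x,w)\ge0$. If $w=uv$ is such a word, then $R(x,u)=R(x,w)-R(xP_u,v)\ge-M$. By (4) and (10),

$$R(y,w)\ge R(x,w)-\Lambda\|x-y\|\quad\text{for }y\in Y_J,\qquad\text{where }\Lambda=\frac{ABe^{\gamma M}}{1-\lambda}.$$

Taking the supremum, and then interchanging $x$ and $y$, proves the Lipschitz property.

The numbers $R(x_1,a_1\cdots a_N)$ lie in $[0,M]$, and the excess in (12) is a difference of two of them. Finally, $\zeta_t\ge0$ by (11), and

$$\sum_{t=1}^N\zeta_t=V_{J_1}(x_1)-R(x_1,a_1\cdots a_N)-V_{J_{N+1}}(x_{N+1})\le M.$$

Hence $\zeta_t\to0$. ■

## 4. EVENTUALLY PERIODIC POLICIES

We now approximate the path of Lemma 6 by a short cycle. A factor of an infinite sequence is *recurrent* if it occurs infinitely often. The following lemma is a form of the theorem of Bressaud and Quas [6]. We include the counting argument for completeness.

LEMMA 11: *Let $z$ be an infinite sequence over a finite alphabet. For every $n\ge1$, there is a periodic sequence all of whose factors of length $n+1$ are recurrent factors of $z$. Its period $\ell_n$ can be chosen so that $\log\ell_n=o(n)$.*

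PROOF: Let $F_n$ be the set of recurrent factors of length $n$. Since $|F_{n+n'}|\le|F_n||F_{n'}|$, there is an $h\ge0$ with $e^{hn}\le|F_n|=e^{hn+o(n)}$.

Form a directed graph on $F_n$ with an arc from $u$ to $v$ if $uv\in F_{2n}$. Every vertex has an outgoing arc, so there is a shortest cycle, say of length $\nu$. Concatenating its vertices and repeating the result gives a sequence of period $\ell_n=\nu n$. Each of its factors of length $n+1$ lies within two consecutive vertices and is therefore recurrent in $z$.

Put $j=\lceil\nu/2\rceil$. Each word in $F_{jn}$ determines a walk with $j$ vertices, and these are distinct because $j-1<\nu$. Two different such walks cannot have the same vertex set. Otherwise they would visit some pair of vertices in opposite orders, which gives a closed walk of length at most $2(j-1)<\nu$. Therefore

$$e^{hjn}\le|F_{jn}|\le\binom{|F_n|}{j}\le\left(\frac{e|F_n|}{j}\right)^j.$$

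It follows that $\nu\le2j\le2e|F_n|e^{-hn}=e^{o(n)}$. ■

THEOREM 12: *For every finite $\mathcal D$ restricted MDP and every initial distribution, we have $g^*=\beta$ and, for every $K>0$,*

$$g^*-g_\ell=O(\ell^{-K})\qquad\text{as }\ell\to\infty.$$

*The implied constant depends on $K$, the model, and the initial distribution.*

PROOF: Apply Lemma 11 to the sequence of pairs $(J_t,a_t)$. For given $n$, denote the resulting periodic sequence by $(I_t,b_t)_{t\ge1}$. Its factors of length 2 occur in the original sequence, so $I_{t+1}=I_tb_t\in\mathcal J$ for all $t$. Choose $y_1\in Y_{I_1}$ and put $y_{t+1}=y_tP_{b_t}$. Then $y_t\in Y_{I_t}$ for all $t$.

Let $t>n$. There are arbitrarily large $t'$ such that

$$(I_{t-i},b_{t-i})=(J_{t'-i},a_{t'-i})\qquad\text{for }i=0,\ldots,n.$$

For such $t'$ we also have $I_{t+1}=J_{t'+1}$. Apply (10) to $x_{t'-n}$, $y_{t-n}$, and the word $a_{t'-n}\cdots a_{t'-1}$. In view of (12), this gives

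$$\|x_{t'+1}-y_{t+1}\|\le\|x_{t'}-y_t\|\le\Delta_n:=2Ae^{\gamma M}\lambda^n.$$

By (4) and the Lipschitz property in Theorem 10,

$$R(y_t,b_t)\ge V_{I_t}(y_t)-V_{I_{t+1}}(y_{t+1})-(B+2\Lambda)\Delta_n-\zeta_{t'}.$$

Letting $t'\to\infty$ removes the last term. Summing over $t$ then yields

$$\liminf_{N\to\infty}\frac1NR(y_1,b_1\cdots b_N)\ge-(B+2\Lambda)\Delta_n.\tag{13}$$

Since $y_1\in X$, for every $\varepsilon>0$ there is a word $u$ with $\|x^0P_u-y_1\|\le\varepsilon$. By (4) and (13), the policy $ub_1b_2\cdots$ has performance at least $\beta-(B+2\Lambda)\Delta_n-B\varepsilon$. Hence

$$\beta-(B+2\Lambda)\Delta_n\le g_\ell\le g^*\le\beta\qquad\text{whenever }\ell\ge\ell_n.$$

Take $n=\lceil K\log\ell/\log(1/\lambda)\rceil$. Then $\lambda^n\le\ell^{-K}$, and $\ell_n=\ell^{o(1)}\le\ell$ for large $\ell$. Both assertions follow. ■

## 5. LOCKING AT RATIONAL DENSITIES

### 5.1. The Main Result

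There are exponentially many cycles of length at most $\ell$, but only polynomially many density vectors. The rate in Theorem 12 beats every polynomial, and the next lemma exploits this.

LEMMA 13: *Let $\Theta\subseteq\mathbb Q^q\cap[0,1]^q$ be nonempty, and let $\Theta_\ell$ consist of its elements whose coordinates have a common denominator at most $\ell$. Let $\varphi:\Theta\to\mathbb R$ be bounded from above, and put*

$$f(c)=\sup_{\theta\in\Theta}\big(\varphi(\theta)+c\cdot\theta\big),\qquad f_\ell(c)=\max_{\theta\in\Theta_\ell}\big(\varphi(\theta)+c\cdot\theta\big).$$

*Suppose that $f(c)-f_\ell(c)=O(\ell^{-K})$ for each $c\in\mathbb R^q$ and each $K$, not necessarily uniformly in $c$. Then, outside a set of Hausdorff dimension at most $q-1$, every point has a neighborhood on which $f$ is affine with gradient in $\Theta$.*

PROOF: For $\theta\in\Theta$, the set

$$U_\theta=\{c:\ f(c)\le\varphi(\theta)+c\cdot\theta\}$$

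is closed and convex, and equality holds on it. The conclusion holds at its interior points. The boundaries of these countably many convex sets together have dimension at most $q-1$. It remains to consider the set $E$ of points that belong to no $U_\theta$.

Fix $\varepsilon>0$ and $K>(2q+3)/\varepsilon$. Let $c\in E$. Then $f_\ell(c)$ increases to $f(c)$ without reaching it, so $f_\ell(c)>f_{\ell-1}(c)$ for infinitely many $\ell$. For all large such $\ell$,

$$0<f_\ell(c)-f_{\ell-1}(c)\le f(c)-f_{\ell-1}(c)\le\ell^{-K-2}.$$

The maxima $f_\ell(c)$ and $f_{\ell-1}(c)$ are attained at distinct vectors $\theta,\theta'\in\Theta_\ell$. These differ by at least $\ell^{-2}$ in some coordinate. Hence $c$ lies within Euclidean distance $\ell^{-K}$ of the hyperplane

$$\{c':\ \varphi(\theta)+c'\cdot\theta=\varphi(\theta')+c'\cdot\theta'\}.$$

For each $\ell$, there are at most $|\Theta_\ell|^2\le(\ell+1)^{2q+2}$ such hyperplanes. Inside a fixed cube, the $\ell^{-K}$-neighborhood of each is covered by $O(\ell^{K(q-1)})$ balls of radius $2\ell^{-K}$. For every $\ell_0$, the balls with $\ell\ge\ell_0$ cover the part of $E$ in the cube. The sum of their radii to the power $q-1+\varepsilon$ is at most a constant times

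$$\sum_{\ell\ge\ell_0}(\ell+1)^{2q+2}\,\ell^{-K\varepsilon},$$

which tends to zero as $\ell_0\to\infty$. Thus $E$ has dimension at most $q-1+\varepsilon$ for every $\varepsilon>0$. ■

THEOREM 14: *Consider any finite $\mathcal D$ restricted MDP, with any initial distribution and with prices on $q$ of the rules. The exceptional price vectors form a closed subset of $\mathbb R^q$ of Hausdorff dimension at most $q-1$. Moreover, if $c$ is locked at $\theta$, then the following statements hold.*

1. *There is a $\delta>0$ such that every mixing policy $\pi=(d_1,d_2,\ldots)$ satisfies*
$$g^*(c)-g^\pi(c)\ge\delta\,\limsup_{N\to\infty}\mathbb E\,\|\theta(d_1\cdots d_N)-\theta\|.\tag{14}$$
2. *There are a constant $C$ and a sequence $a=(a_1,a_2,\ldots)$ in which $d^i$ occurs $C$-regularly with density $\theta_i$ for $i=1,\ldots,q$, such that for every $\varepsilon>0$, some finite word followed by $a$ has performance at least $g^*(c)-\varepsilon$. If the performance of deterministic policies does not depend on the initial distribution, then $a$ itself is optimal.*

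PROOF: Let $\Theta$ be the set of all vectors $\theta(v)$. For $\theta\in\Theta$, let $\varphi(\theta)$ be the supremum of $g^\pi(0)$ over the policies $\pi=uvvv\cdots$ with $\theta(v)=\theta$. Such a policy has $g^\pi(c)=g^\pi(0)+c\cdot\theta$. In the notation of Lemma 13, we therefore have

$$g_\ell(c)\le f_\ell(c)\le f(c)\le g^*(c).$$

Theorem 12, applied at each $c$, shows that $f=g^*$ and that the hypothesis of Lemma 13 holds. This proves the assertion on the exceptional set.

Now let $c$ be locked at $\theta$. Choose $\delta>0$ such that (6) holds on the cube $\max_i|c_i'-c_i|\le\delta$. For a word $w$ of length $N$, let $c'$ be a corner of this cube with $(c'-c)\cdot(\theta(w)-\theta)=\delta\|\theta(w)-\theta\|$. By (2) and Theorem 12, applied at $c'$,

$$\begin{aligned}\frac1NT_c(x^0,w)&=\frac1NT_{c'}(x^0,w)-(c'-c)\cdot\theta(w)\\&\le g^*(c')-(c'-c)\cdot\theta(w)+o(1)\\&=g^*(c)-\delta\|\theta(w)-\theta\|+o(1).\end{aligned}$$

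The error term is uniform in $w$, because there are finitely many corners. Taking expectations and the lower limit gives (14).

For part 2, carry out the construction of Section 3 at the price vector $c$, and let $a$ be the sequence of Lemma 6. By (12), its performance from $x_1$ is $g^*(c)$. Since $x_1$ is a limit of distributions $x^0P_u$, the claims about performance follow from (4).

To prove regularity, decrease $\delta$ so that $\delta L\le\eta/2$, and change the single price $c_i$ by $\pm\delta$. By (6), the excess for the new prices is

$$R'(x,w)=R(x,w)\pm\delta|w|\big(\theta_i(w)-\theta_i\big).$$

It satisfies (8) with $\eta/2$ in place of $\eta$. By Remark 9, there is an $M'$ such that $R'(x_t,w)\le M'$ for every factor $w=a_t\cdots a_{t+n-1}$. We may take the same $M'$ for all $i$ and both signs. Since $R(x_t,w)\ge-M$ by (12), we obtain

$$|n\theta_i(w)-n\theta_i|\le(M+M')/\delta.$$

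Any $C>(M+M')/\delta$ will do. ■

The last hypothesis in part 2 is Condition 8 of [22], which holds in Example 1. Thus, for every price on work outside a set of dimension zero, all optimal policies for that machine work with one and the same rational density, and small changes in the price do not move it. This is in contrast with the best Bernoulli rate.

### 5.2. Consequences

COROLLARY 15: *Fix the transition matrices and the initial distribution, and take $q=m$. For Lebesgue almost all $(r(d^1),\ldots,r(d^m))\in\mathbb R^{m|S|}$, the price vector $0$ is locked. Hence parts 1 and 2 of Theorem 14 hold for the densities of all rules.*

PROOF: The optimal value is continuous in the rewards. The set of rewards for which $0$ is locked is therefore a countable union of closed sets, indexed by $\theta$ and by a rational radius for the neighborhood in (6). By Theorem 14, its complement meets every translate of the $m$-dimensional subspace of price changes in a null set. Apply Fubini's theorem. ■

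At locked prices, optimizing over a sufficiently large bounded period identifies the densities exactly, even if it does not attain the value.

COROLLARY 16: *Let $c$ be locked at $\theta$. For all sufficiently large $\ell$, every policy $uvvv\cdots$ with $|v|\le\ell$ and performance at least $g_\ell(c)-\ell^{-2}$ satisfies $\theta(v)=\theta$.*

PROOF: Such a policy loses $O(\ell^{-2})$ by Theorem 12. If $Q$ is a common denominator of the coordinates of $\theta$ and $\theta(v)\ne\theta$, then it loses at least $\delta/(Q\ell)$ by (14). ■

The next result puts the corner in Example 1 in a general setting. Let $m\ge2$ and $q=1$. For $\theta\in(0,1)$, let $H(\theta)$ be the supremum of $g^\pi(0)$ over all policies, random ones included, with $\mathbb E\,\theta(d_1\cdots d_N)\to\theta$.

COROLLARY 17: *The function $H$ is concave, and the measure $-H''$ is a sum of point masses at rational densities. In particular, $H$ is affine on every open interval on which it has no corner.*

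PROOF: Let $\varphi$ be as in the proof of Theorem 14, and let $\widehat\varphi$ be its least concave majorant on $[0,1]$. An initial lottery among finitely many eventually periodic policies shows that $H\ge\widehat\varphi$. Moreover,

$$g^*(c)=\sup_\theta\big(\widehat\varphi(\theta)+c\theta\big).$$

Let $-c$ be a supergradient of $\widehat\varphi$ at $\theta\in(0,1)$. Then $g^*(c)=\widehat\varphi(\theta)+c\theta$, whereas $H(\theta)+c\theta\le g^*(c)$. Hence $H=\widehat\varphi$ on $(0,1)$.

It also follows that $\theta$ is a subgradient of $g^*$ at $c$. If $\theta$ is irrational, then $c$ is exceptional. The measure $-H''$ assigns to a Borel set the Lebesgue measure of the set of supergradients at its points. By Theorem 14, it vanishes on the irrationals. ■

### 5.3. Limits of the Results

The bound $q-1$ is already attained with one state and at least two rules, where $g^*$ is a maximum of finitely many affine functions. The following example shows that irrational optimal densities do occur, and that the exceptional set for a single price can be uncountable.

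*Example 18:* Let $S=\{0,1\}$, with initial state 0. With probability $1/2$, rule $d^1$ sets the state to 1 and rule $d^2$ sets it to 0; otherwise the state is unchanged. The only nonzero reward is $-1$, for applying $d^1$ in state 1. Put a price $c$ on $d^1$, and let $u_t$ be the indicator of $d_t=d^1$. The total reward over $N$ epochs is

$$c\sum_{t\le N}u_t-\sum_{t'<t\le N}2^{-(t-t')}u_{t'}u_t.$$

This is minus the energy of a lattice gas with chemical potential $c$ and a positive, summable, strictly convex repulsion. For such a gas, the ground-state density is a continuous function of $c$ that takes every value in $(0,1)$; see [2,3] and the account in [15, Sect. 2]. Thus $g^*$ is differentiable, and every irrational number in $(0,1)$ is its derivative at some price.

Locking does not imply that some cycle attains the optimal value.

*Example 19:* In Example 18, fix a price at which the derivative is irrational. Include it in the rewards, and add a constant so that all rewards are at least 1. No eventually periodic policy is optimal, since its density would be a rational subgradient. The initial phase does not affect performance in this model, so $g_\ell$ is a maximum over finitely many cycles. Hence $g_\ell<g^*$ for all $\ell$.

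Build a second model in which each step of the first takes two epochs, with the state recording the first rule of the pair. The pair $d^1d^2$ executes the old rule $d^1$, and $d^2d^1$ executes the old rule $d^2$. The other two pairs lead to an absorbing state with reward $-1$.

Put a price $c\in(-1,1)$ on $d^1$ in the second model. A deterministic policy that is absorbed has negative performance. Any other has performance $(g+c)/2>0$, where $g$ is the performance of the policy that it executes in the first model. Thus every $c\in(-1,1)$ is locked at $1/2$, although $g_\ell(c)<g^*(c)$ for all $\ell$.

The last example shows that prices cannot be replaced by state-dependent reward parameters, and that the initial phase is needed.

*Example 20:* Let $S=\{0,1\}^2$, with initial state $(0,0)$. Rules $d^1$ and $d^2$ act independently on the two coordinates, with the transitions of Example 18, and earn nothing. A third rule $d^3$ leaves the state $(s_1,s_2)$ unchanged and earns $\tau(s_1+s_2)-s_1s_2$, where $\tau\in[0,1]$.

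Under a deterministic policy, the coordinates remain independent with a common mean $\xi$. The reachable values of $\xi$ are the dyadic rationals in $[0,1)$. Rule $d^3$ earns $2\tau\xi-\xi^2$ in expectation, so $g^*=\tau^2$. This is not affine on any interval of values of $\tau$.

Now take $\tau=1/3$. A policy of period at most $\ell$ without an initial phase either uses only $d^3$ and earns nothing, or earns nothing at least once in every $\ell$ epochs. It therefore loses at least $1/(9\ell)$, so Theorem 12 fails without the initial phase.

Moreover, with $q=3$, the price vector $0$ is locked at $(0,0,1)$. A sequence that is $C$-regular with these densities uses $d^1$ and $d^2$ only finitely often. It is not optimal after any initial phase, because $1/3$ is not dyadic. Thus $\varepsilon$ cannot be dropped from part 2 of Theorem 14.

## 6. CONCLUDING REMARKS

In every finite $\mathcal D$ restricted MDP, the optimal densities are rational and locally constant for almost all prices. Our proofs do not provide a way to compute these densities or to decide whether a given price is exceptional. In particular, they do not address the conjecture in [22] that the cycle of density $5/9$ is optimal in Example 1 at price zero.

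Lemma 13 applies whenever cycles converge faster than every power of the period. For example, let $A_1,\ldots,A_m$ be complex square matrices of the same size with joint spectral radius $\varrho>0$. Morris [17, Thm. 1.2] proved that

$$\varrho-\max_{1\le|w|\le\ell}\rho(A_w)^{1/|w|}=O(\ell^{-K})\qquad\text{for every }K,$$

where $\rho$ is the spectral radius. Let $\varphi(\theta)$ be the supremum of $|w|^{-1}\log\rho(A_w)$ over the words with $\theta(w)=\theta$, omitting those $\theta$ for which it is $-\infty$. Lemma 13 then shows that the logarithm of the joint spectral radius of $e^{c_1}A_1,\ldots,e^{c_q}A_q,A_{q+1},\ldots,A_m$ is locally affine with rational gradient outside a set of dimension at most $q-1$. For $q=1$, this extends the dimension-zero statement of [18] to all such matrices.

We do not know whether the rate in Theorem 12 can be improved, for instance to $O(\exp(-\ell^\alpha))$ with some $\alpha>0$ that depends only on the number of states.
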